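# Efficient Weighting in Regression with Dependent Errors: the Price of an Unknown Spectrum under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Weighted least squares with time dependent errors requires a weight matrix, and the optimal one depends on the unknown error spectrum. We determine how much accuracy this ignorance costs when the errors are stationary Gaussian and the design is arbitrary. We construct a data-driven weight matrix and bound its excess variance over generalized least squares in finite samples, with constants free of the design. The bound gives the exact order of the minimax loss for every bounded concave modulus of regularity of the spectrum. The loss is bounded for every doubling spectral measure. Among these measures, the local minimax loss vanishes if and only if adjacent narrow frequency bands of equal width carry asymptotically equal power. This condition requires neither smoothness nor a spectral density. For strongly mixing errors it holds exactly when the reciprocal of the spectral density is integrable, whatever the mixing rate. As an application, we obtain an efficient oracle estimator and consistent standard errors for nonlinear regression with dependent log-normal multiplicative errors.

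## 1. Introduction

Weighted least squares is a standard way to fit a regression model to a time series. You et al. (2022) use it for a head-neck position tracking system, in which the response $z_t=g(x_t;\theta)\varsigma_t$ has temporally dependent multiplicative errors. On the log scale their model is
$$y_t=f(x_t;\theta)+\beta_0+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$
where $\beta_0$ is an unknown mean. They establish an oracle property for a given weight matrix under mixing conditions. They avoid a parametric model for the dependence, and their theory leaves open both the choice of the weight matrix and the estimation of the variance.

If the error covariance were known, one would use generalized least squares (GLS). We ask how much is lost because it is not known. The design is dictated by the experiment and by the function $f$, so the answer should hold for every design. We call the smallest attainable worst-case relative increase in mean squared error over GLS the *price* of the unknown spectrum. For stationary Gaussian errors we prove the following.

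1. An explicit weight matrix satisfies a finite-sample oracle inequality for all designs. The inequality has no logarithmic factor and allows the number of regressors to grow (Theorem 1).
2. This weight matrix attains the exact order of the price over every class in a scale running from Lipschitz spectral densities to general doubling measures (Theorem 2).
3. At a doubling spectral measure $\mu$, the local price tends to zero if and only if $\mu(I)/\mu(I')\to1$ for adjacent intervals of equal, shrinking length (Theorem 3).

Feasible GLS has a long history. Hannan (1963, 1971) attained the GLS variance in linear and nonlinear models with a nonparametric spectral estimate. This theory assumes a continuous positive spectral density and a design with a limiting spectrum in the sense of Grenander (1954). Amemiya (1973) treated autoregressive errors; see also Nguyen (2019). Robinson (1991) allowed data-dependent bandwidths, and Xiao and Phillips (1998) derived second-order expansions for smooth spectra. Hidalgo and Robinson (2002) and Ing, Chiou and Guo (2016) treated long memory of a prescribed form. More recently, Wiens (2024) studied minimax choices of a fixed weight matrix, and Chaudhuri (2026) optimized the weights within a parametric working model. Most of these papers allow non-Gaussian errors, which we do not. To our knowledge, neither the minimax price over all designs nor a necessary and sufficient condition for it to vanish has been obtained before, even in the Gaussian case.

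Two difficulties arise at this level of generality. First, the spectrum may be nearly constant over only a few Fourier frequencies. The local variance estimates are then not uniformly consistent, as in the heteroscedastic model of Fuller and Rao (1978), and unlike there the matrix to be inverted is not diagonal. We smooth the *reciprocals* of these estimates. This makes the fitted covariance autoregressive, and its inverse can then be controlled by pointwise moments alone. The mixed norms used for this step are borrowed from stochastic homogenization (Duerinckx and Otto, 2020).

Second, the number of estimated weights may be of order $n$, and they depend on the errors that they multiply. We perturb each weight slightly at random, an idea from adaptive data analysis (Dwork et al., 2015). A Gaussian decomposition used by Bauerschmidt and Bodineau (2019) for spin systems then shows that conditioning on all the weights inflates the error covariance by a factor of at most four.

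Section 2 describes the estimator and states the main results. Section 3 gives examples, and Section 4 returns to the nonlinear model (1.1). Section 5 concludes. All proofs are in the supplementary material that follows.

## 2. Methods

### 2.1 Band-wise Weighted Least Squares

We first consider the linear model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\Sigma),$$
where $X$ is any fixed $n\times p$ matrix of rank $p$. A column of ones accounts for an unknown error mean. Let $\hat\beta_\Sigma$ be the GLS estimator. For $\ell\neq0$, the variance of $\ell^T\hat\beta_\Sigma$ is
$$V=\ell^T(X^T\Sigma^{-1}X)^{-1}\ell .$$

Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$, and $|\omega|$ is the distance to $0$. We write $\int F$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}F(\omega)\,d\omega$ and normalize convolutions in the same way. For an even measure $\mu$, let $T(\mu)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int e^{i(t-t')\omega}d\mu(\omega)$. We write $T(s)$ when $d\mu=s\,d\omega$. Stationary errors with spectral measure $\mu$ have $\Sigma=T(\mu)$.

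Fix a real $C^\infty$ taper $\tau$ that vanishes outside $(0,2)$ and satisfies $\tau(u)^2+\tau(u+1)^2=1$ on $[0,1]$. Let $N=\lfloor n/2\rfloor$ and $\omega_k=2\pi k/N$ for $0<k<N/2$. The vectors
$$\psi_k=\big((2/N)^{1/2}\tau(t/N)\cos\omega_kt\big)_{t=1}^n$$
are orthonormal. The kernel $\Phi(\omega)=N^{-1}|\sum_t\tau(t/N)e^{it\omega}|^2$ satisfies $\int\Phi=1$. The estimator has two tuning parameters, an integer $2\le m\le n/8$ and a number $\lambda\ge2$.

1. Divide the indices $k$ into consecutive groups $G_j$ of sizes between $m$ and $2m$. Let $I_j$ be the set of frequencies $\omega$ such that the $\omega_k$ nearest to $|\omega|$ has $k\in G_j$.
2. In each group, regress $(\psi_k^Ty)_{k\in G_j}$ on $(\psi_k^TX)_{k\in G_j}$. Let $\hat s_j$ be the residual sum of squares divided by the residual degrees of freedom.
3. Put $b_j=e^{\eta_j/\lambda}/\hat s_j$, where the $\eta_j$ are independent standard logistic variables, independent of the data.
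4. Put $\hat Q=\Phi*\sum_jb_j\mathbf 1_{I_j}$ and $\hat\Sigma=T(1/\hat Q)$.

The estimator and its estimated variance are
$$\hat\beta=(X^T\hat\Sigma^{-1}X)^{-1}X^T\hat\Sigma^{-1}y,\qquad \hat V=\ell^T(X^T\hat\Sigma^{-1}X)^{-1}\ell. \tag{2.1}$$
Since $\hat Q$ is a positive trigonometric polynomial of degree less than $n$, the matrix $\hat\Sigma$ is the covariance of an autoregression.

### 2.2 Notations and Assumptions

**Definition 1.** A *modulus* is a bounded, nondecreasing, concave function $\kappa:(0,\infty)\to(0,\infty)$. The class $\mathcal M(\kappa)$ consists of the nonzero finite even measures $\mu$ such that
$$\mu(I)\le e^{\kappa(|I|)}\mu(I')$$
for all adjacent half-open arcs $I,I'$ of equal length. A measure is *doubling* if it belongs to some $\mathcal M(\kappa)$. It is *locally flat* if $\kappa$ can be chosen with $\kappa(0+)=0$.

Thus local flatness means that $\mu(I)/\mu(I')\to1$ uniformly as the common length of the arcs tends to zero. Analysts call such measures symmetric.

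**Definition 2.** Let $\tilde\beta$ be any possibly randomized function of $(y,X)$. Its *excess risk* at $\mu$, and the *price* of a class $\mathcal M$, are
$$\mathcal E_{n,p}(\tilde\beta,\mu)=\sup_{X,\ell,\beta}\frac{E(\ell^T\tilde\beta-\ell^T\beta)^2}{V}-1,\qquad \mathcal R_{n,p}(\mathcal M)=\inf_{\tilde\beta}\sup_{\mu\in\mathcal M}\mathcal E_{n,p}(\tilde\beta,\mu).$$
Here $\Sigma=T(\mu)$, and $X$ ranges over all designs of full column rank with at most $p$ columns.

A statement about a single spectrum needs a neighborhood, since GLS based on $\mu$ is trivially efficient at $\mu$. For an interval $I\subset[0,\pi]$, let $\mu^I$ be obtained by spreading the mass of $I$ uniformly over $I$, and likewise on $-I$. Put
$$\mathcal N_r(\mu)=\{(1-t)\mu+t\mu^I:\ 0\le t\le\tfrac12,\ |I|\le r\}.$$
These alternatives only flatten $\mu$, in part, on one narrow band.

The finite-sample bound is stated in terms of a comparison function.

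**Assumption 1.** There are a positive even measurable function $s$ and numbers $K\ge1$, $B\ge0$ and $d>0$ such that, for all $\omega,\omega'$ and $j$:

1. $s(\omega')\le K(1+n|\omega-\omega'|)^Ks(\omega)$ and $K^{-1}T(s)\preceq\Sigma\preceq KT(s)$.
2. $s(\omega')\le\{1+B(1+n|\omega-\omega'|/m)^K\}s(\omega)$ and $(1+B)^{-1}T(s)\preceq\Sigma\preceq(1+B)T(s)$.
3. $\sum_{k\in G_j}s(\omega_k)\ge d\max_{k\in G_j}s(\omega_k)$.

**Remark 1.** We will take $s$ to be $\mu$ averaged over arcs of length $2/n$. Then $B$ measures the variation of the spectrum within a band, and $d$ is the effective number of observations in a band. No bound on the eigenvalues of $\Sigma$ is imposed, and the design does not appear in the assumption.

### 2.3 Theoretical results

The first theorem compares (2.1) with GLS in finite samples.

**Theorem 1 (Oracle inequality).** *For each $K\geq 1$ there is a constant $C$, depending only on $K$ and the taper, with the following property. Suppose that Assumption 1 holds and $\max(p,C)\le\lambda^2\le d/C$. Then, for every $X$, $\ell$ and $\beta$, the estimator $\hat\beta$ is unbiased and*
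$$\frac{\operatorname{var}(\ell^T\hat\beta)}{V}-1=\frac{E(\ell^T\hat\beta-\ell^T\hat\beta_\Sigma)^2}{V}\le C(1+B)^C(\lambda^{-2}+B^2), \tag{2.2}$$
$$E|\hat V/V-1|\le C(1+B)^C(\lambda^{-1}+B). \tag{2.3}$$

When the right-hand sides tend to zero, the usual normal confidence interval has asymptotically the nominal coverage and the GLS length, uniformly over designs. Averaging $\hat\beta$ over the $\eta_j$ gives a nonrandomized estimator that also satisfies (2.2).

The next theorem shows that the bound has the right order. Given a modulus $\kappa$, define
$$h_n=\min\{h\ge2/n:\ nh\,\kappa(h)^2\ge1\},\qquad e_n=\int_{1/n}^{h_n}\frac{\kappa(u)}{u}\,du .$$

**Theorem 2 (Minimax price).** *For every modulus $\kappa$ and every sequence $1\le p_n=O(nh_n)$,*
$$\mathcal R_{n,p_n}(\mathcal M(\kappa))\asymp e_n^2\qquad(n\to\infty).$$
*The upper bound is attained by $\hat\beta$ with suitable $m\asymp\lambda^2\asymp nh_n$. The sequence $e_n$ is bounded, and it tends to zero if and only if $\kappa(0+)=0$.*

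The third theorem identifies the individual spectra at which efficient weighting is possible.

**Theorem 3 (Characterization).**

*(i) For every $p$ and $\gamma>0$ there are $m$ and $\lambda$, depending only on $p$, $\gamma$ and the taper, such that for every locally flat $\mu$ and every $M>0$,*
$$\limsup_{n\to\infty}\ \sup_{\nu\in\mathcal N_{M/n}(\mu)}\mathcal E_{n,p}(\hat\beta,\nu)\le\gamma .$$

*(ii) If $\mu$ is doubling but not locally flat, then $\limsup_n\mathcal R_{n,1}(\mathcal N_{M/n}(\mu))>0$ for some $M$. Hence a doubling measure satisfies $\mathcal R_{n,p}(\mathcal N_{M/n}(\mu))\to0$ for all $M$ if and only if it is locally flat.*

*(iii) No single sequence of estimators satisfies $\mathcal E_{n,1}(\tilde\beta_n,\mu)\to0$ for every locally flat $\mu$.*

By (i), one estimator that uses no information about the dependence comes asymptotically within any prescribed margin of GLS, for all locally flat spectra and all designs. The lower bound in (ii) applies even to estimators that know $\mu$. By (iii), the margin in (i) cannot be set to zero. By Theorem 2, it can be set to zero once any modulus with $\kappa(0+)=0$ is given.

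## 3. Examples

**Smooth spectra.** Let $\kappa(u)=L\min(u^\alpha,1)$ with $0<\alpha\le1$. Every spectral density whose logarithm is $\alpha$-Hölder belongs to such a class. The price has exact order $n^{-2\alpha/(2\alpha+1)}$, even with $p_n=O(n^{2\alpha/(2\alpha+1)})$ arbitrary regressors.

**Rough spectra.** If $\kappa(u)=\{\log(1/u)\}^{-a}$ near zero, with $a>0$, the price has exact order
$$(\log\log n)^2/(\log n)^{2a}.$$
For $a<1/2$ the optimal bands contain $o(\log n)$ frequencies. The estimates $\hat s_j$ are then not uniformly consistent even for white noise, yet $\hat\beta$ is efficient. There are also singular locally flat measures (Carleson, 1967). Efficient weighting therefore does not require a spectral density.

**Long memory and spectral zeros.** A density comparable to a finite product $\prod_i|\omega-\omega^{(i)}|^{a_i}$, with distinct $\omega^{(i)}$ and $a_i>-1$, is doubling. The estimator stays within a constant factor of GLS without locating the poles and zeros. Ordinary least squares does not. For the density $|\omega|^{-a}$ with $0<a<1$ and the design $x_t=1+(-1)^t$, its variance has order $n^{a-1}$, while $V=O(1/n)$.

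**Mixing errors.** Each of the three mixing conditions in You et al. (2022) implies strong mixing. For stationary Gaussian errors, Theorem 3 takes the following form.

**Corollary 1.** *A nondegenerate, strongly mixing, stationary Gaussian sequence has a doubling spectral measure with a density $s_0$. This measure is locally flat, so that the local price vanishes, if and only if $1/s_0$ is integrable.*

## 4. Application to a nonlinear model with multiplicative errors

Consider (1.1) with stationary Gaussian errors, that is, with log-normal $\varsigma_t$. The prespecified values toward which parameters are shrunk are taken to be zero. Write $f(\theta)=(f(x_t;\theta))_{t\le n}$, let $\dot F(\theta)$ be its Jacobian, and let $H=I-n^{-1}\mathbf 1\mathbf 1^T$.

**Assumption 2.**

1. The inputs lie in a compact set $D$. The set $\Theta\subset\mathbb R^p$ is compact, $\theta_0$ is interior to it, and $f\in C^2(D\times\Theta)$.
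2. For some $c>0$ and all large $n$, $|H\{f(\theta)-f(\theta_0)\}|^2\ge cn|\theta-\theta_0|^2$ on $\Theta$.
3. The spectral measure belongs to $\mathcal M(\kappa)$, where $\kappa(0+)=0$.

No convergence of design moments is assumed. Minimize the unweighted criterion $|H\{y-f(\theta)\}|^2$ of You et al. (2022) over $\Theta\cap n^{-1/3}\mathbb Z^p$. Set to zero the coordinates of absolute value at most $n^{-1/4}$. Call the result $\theta'$ and its support $\hat A$.

Now apply (2.1), tuned as in Theorem 2, to the response $y-f(\theta')$ and the design $(\dot F_{\hat A}(\theta'),\mathbf 1)$. Add the fitted slopes to $\theta'_{\hat A}$ to obtain $\hat\theta$, and let $\hat{\mathbf V}_n$ be their estimated covariance matrix. If a step is undefined, put $\hat\theta=\theta'$.

**Theorem 4 (Efficient oracle property).** *Let $A\neq\emptyset$ be the support of $\theta_0$ and $X_0=(\dot F_A(\theta_0),\mathbf 1)$. Let $\mathbf V_n$ be the block of $(X_0^T\Sigma^{-1}X_0)^{-1}$ corresponding to $A$. Under Assumption 2, $P(\hat A=A)\to1$ and*
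$$\mathbf V_n^{-1/2}(\hat\theta_A-\theta_{0A})\overset d\longrightarrow N(0,I),\qquad \mathbf V_n^{-1/2}\hat{\mathbf V}_n\mathbf V_n^{-1/2}\overset p\longrightarrow I .$$

The matrix $\mathbf V_n$ is the Cramér–Rao bound of the model in which both the support and the error covariance are known.

## 5. Conclusion

For Gaussian errors with a doubling spectrum, the possibility of learning the weight matrix is governed by the ratio of power in adjacent frequency bands. The same ratio determines the minimax rate. The results require no condition on the linear design and no mixing rate, and they come with a variance estimator.

The results have three limitations. The upper bound uses Gaussianity, chiefly in Lemma 2. The necessity statement in Theorem 3(ii) is proved only among doubling measures. Finally, the constants are not optimized, and the practical choice of $m$ and $\lambda$ has not been studied numerically.

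# Supplementary Material

## S1. Proof of Theorems

The constants $c,C>0$ may change from line to line. We write $\|Z\|_k=(E|Z|^k)^{1/k}$ and $|w|_S^2=w^TSw$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

We identify $q\in\mathbb C^n$ with the polynomial $q(\omega)=\sum_tq_te^{i(t-1)\omega}$. Then $q^*T(s)q=\int|q|^2s$, and $T(s)q$ lists the Fourier coefficients of $sq$ of orders $0,\dots,n-1$. For $F\in C_c^\infty(\mathbb R)$ and every $L$, Poisson summation gives
$$\Big|\sum_tF(t/n)e^{it\omega}\Big|\le C_{F,L}\,n(1+n|\omega|)^{-L}. \tag{S1}$$

For positive definite $S$, put $w_S=S^{-1}X(X^TS^{-1}X)^{-1}\ell$. This vector minimizes $|w|_S$ subject to $X^Tw=\ell$, and $e^TSw_S=0$ whenever $X^Te=0$. Hence $e=w_{S'}-w_S$ satisfies
$$|e|_{S'}^2=-e^T(S'-S)w_S. \tag{S2}$$

### S1.1 The oracle inequality

The first lemma controls a random autoregressive weight matrix through pointwise moments only.

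**Lemma 1.** *Let $Q$ and $\hat Q$ be positive even trigonometric polynomials of degree at most $n$, with $Q$ fixed and $\hat Q$ random. Suppose that $a=Q/\hat Q$ satisfies $\|a(\omega)^{\pm1}-1\|_{30}\le\delta\le1$ for every $\omega$. Put $\Sigma_0=T(1/Q)$, $\hat\Sigma=T(1/\hat Q)$, $w_0=w_{\Sigma_0}$, $\hat w=w_{\hat\Sigma}$ and $V_0=|w_0|^2_{\Sigma_0}$. Then, with an absolute constant $C$,*
$$E|\hat w-w_0|_{\Sigma_0}^2\le C(\delta^2+p^4\delta^{10})V_0,\qquad E\big||\hat w|^2_{\hat\Sigma}-V_0\big|\le2\delta V_0 .$$

*Proof.* After reparametrizing and scaling $\ell$, we may assume that $X^T\Sigma_0^{-1}X=I$ and $\ell=(1,0,\dots,0)^T$. The columns $u_i$ of $U=\Sigma_0^{-1}X$ then satisfy $\int|u_i|^2/Q=1$. Moreover $w_0=u_1$ and $V_0=1$.

Let $e=\hat w-w_0$. By (S2) and the Cauchy–Schwarz inequality,
$$|e|^2_{\hat\Sigma}=\int\frac{a|e|^2}{Q}\le\int\frac{(a-1)^2}{a}\frac{|w_0|^2}{Q},\qquad\text{so}\qquad E|e|^2_{\hat\Sigma}\le\delta^2. \tag{S3}$$
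Since $|\hat w|_{\hat\Sigma}^2=\int a|w_0|^2/Q-|e|^2_{\hat\Sigma}$, the second assertion follows. For the first, we must show that $e$ does not concentrate where $a$ is small.

By the Fejér–Riesz theorem, $\hat Q=|\phi|^2$ for a polynomial $\phi$ in $z=e^{i\omega}$ of degree at most $n$ with no zeros in the closed unit disc. The function $J=z^n\bar\phi/\phi$ is a Blaschke product of degree $n$. The $n$-dimensional space $\{q/\phi:\deg q<n\}$ lies in the Hardy space $H^2$ and is orthogonal to $JH^2$. It therefore equals $H^2\ominus JH^2$. The orthogonal projection onto it is
$$\mathcal P=P_+-JP_+\bar J,$$
where $P_+$ is the Riesz projection.

The vector $v_i=\hat\Sigma^{-1}\Sigma_0u_i$ is characterized by $\int v_i\bar q/\hat Q=\int u_i\bar q/Q$ for all $q$ of degree less than $n$. Equivalently,
$$v_i=\phi\,\mathcal P(\bar\phi u_i/Q).$$

For a random function $F$, define $[F]_k^2=\int\|F(\omega)\|_k^2$. The Riesz projection is bounded for $[\cdot]_k$ when $1<k<\infty$, with a constant depending only on $k$. This is the vector-valued M. Riesz theorem for the UMD space $L^k$ (Hytönen et al., 2016, Chapters 4–5). Since $|J|=1$, the random operator $\mathcal P$ is bounded as well. Hölder's inequality now gives
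$$[v_iQ^{-1/2}]_4\le C\sup_\omega\|a(\omega)^{-1/2}\|_8\,[a^{-1/2}u_iQ^{-1/2}]_8\le C.$$

We have $\hat w=\sum_ig_iv_i$ with $g=(X^T\hat\Sigma^{-1}X)^{-1}\ell$. Because $X^TU=I$, the Gauss–Markov inequality gives $(X^T\hat\Sigma^{-1}X)^{-1}\preceq U^T\hat\Sigma U$. Thus $|g|\le\sum_i\int a|u_i|^2/Q$ and $\||g|\|_{12}\le2p$. Hölder's inequality yields $[eQ^{-1/2}]_3\le Cp^2$.

Finally, $P\{a(\omega)<1/2\}\le(2\delta)^{30}$. Splitting according to this event and using (S3),
$$E\int\frac{|e|^2}{Q}\le2\delta^2+(2\delta)^{10}[eQ^{-1/2}]_3^2\le C(\delta^2+p^4\delta^{10}).\qquad\square$$

The second lemma allows us to condition on the weights, however many there are.

**Lemma 2.** *Let $\epsilon$ and $\zeta=(\zeta_j)_j$ be jointly Gaussian and centered, where the $\zeta_j$ are finitely many vectors. Suppose that $S=\operatorname{cov}(\zeta)$ satisfies $S'\preceq S\preceq I$, where $S'\succeq0$ is block diagonal with $\operatorname{tr}S'_j\ge24\lambda^2$ and $\lambda\ge2$. Let $L_j=\eta_j-\lambda\log|\zeta_j|^2$, where the $\eta_j$ are independent standard logistic variables, independent of $(\epsilon,\zeta)$. Then*
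$$E(\epsilon\mid L)=0,\qquad E(\epsilon\epsilon^T\mid L)\preceq4\operatorname{cov}(\epsilon).$$

*Proof. Step 1: negative moments.* Let $R$ be the squared norm of a Gaussian vector whose covariance has eigenvalues $\sigma_i\le1$ with sum $D$. Let $v_i$ be the coordinates of its mean in the eigenbasis. The Laplace transform of $R$ is
$$\Lambda(t)=\prod_i(1+2t\sigma_i)^{-1/2}\exp\{-tv_i^2/(1+2t\sigma_i)\}.$$
It satisfies $D\Lambda\le-(1+2t)\Lambda'$, and hence $\Lambda\le(1+2t)^{-D/2}$. Multiply the first inequality by $t^k$ and integrate over $t>0$. For real $k\ge0$ with $D>2k+2$, all terms are finite and
$$D\,ER^{-k-1}\le ER^{-k}+2(k+1)ER^{-k-1}.$$
That is,
$$ER^{-k-1}\le\frac{ER^{-k}}{D-2k-2}. \tag{S4}$$

*Step 2: one block.* The logistic density $\varrho$ satisfies $|\varrho'|\le\varrho$ and $|\varrho''|\le\varrho$. For fixed $L_j$, the likelihood $G(x)=\varrho(L_j+\lambda\log|x|^2)$, with $G(0)=0$, is $C^2$ with bounded derivatives. It satisfies
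$$|\nabla G|\le2\lambda G/|x|,\qquad\|\nabla^2G\|\le6\lambda^2G/|x|^2.$$
Let $\xi_j$ be standard Gaussian, and put
$$Z_j(v)=EG(v+S_j'^{1/2}\xi_j),\qquad R=|v+S_j'^{1/2}\xi_j|^2 .$$
The function $R^\lambda G$ is nondecreasing in $R$. It is therefore nonpositively correlated with $1/R$ under the law tilted by $R^{-\lambda}$. Together with (S4), this gives
$$\frac{E(G/R)}{EG}\le\frac{ER^{-\lambda-1}}{ER^{-\lambda}}\le\frac1{20\lambda^2}.$$
Consequently, for every $v$,
$$\|\nabla^2\log Z_j\|\le\frac{\|\nabla^2Z_j\|}{Z_j}+\frac{|\nabla Z_j|^2}{Z_j^2}\le10\lambda^2\frac{E(G/R)}{EG}\le\frac12. \tag{S5}$$

*Step 3: all blocks.* Represent $\zeta=v+S'^{1/2}\xi$ with $v=(S-S')^{1/2}\chi$, where $\chi$ and $\xi$ are independent standard Gaussian vectors. Given $L$, the law of $(\chi,\xi)$ is even, so it has mean zero.

The conditional density of $\chi$ given $L$ is proportional to $e^{-|\chi|^2/2}\prod_jZ_j(v_j)$. By (S5), its negative logarithm has Hessian at least $I/2$. The inequality of Brascamp and Lieb (1976) then gives $\operatorname{var}\{F(\chi)\mid L\}\le2\sup|\nabla F|^2$ for smooth $F$.

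Given $(L,\chi)$, the blocks $\xi_j$ are independent. By Gaussian integration by parts, they have means $S_j'^{1/2}\nabla\log Z_j(v_j)$ and covariances
$$I+S_j'^{1/2}\nabla^2\log Z_j(v_j)S_j'^{1/2}\preceq\tfrac32I .$$
The variance decomposition and (S5) now give, for all vectors $a_1,a_2$,
$$\operatorname{var}(a_1^T\chi+a_2^T\xi\mid L)\le\tfrac32|a_2|^2+2\big(|a_1|+\tfrac12|a_2|\big)^2\le4(|a_1|^2+|a_2|^2).$$
This proves the assertion for linear functions of $\zeta$. Every linear function of $\epsilon$ is such a function plus a centered Gaussian variable independent of $(\zeta,L)$. $\square$

**Proof of Theorem 1.** Constants depend only on $K$ and the taper.

*Step 1: the transformed errors.* Let $v$ be a positive even function that satisfies the growth bound imposed on $s$ in Assumption 1(1). We claim that, for real $a_k$,
$$\int\Big|\sum_ka_k\psi_k\Big|^2v\asymp\sum_ka_k^2v(\omega_k). \tag{S6}$$
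By (S1), $|\psi_k(\omega)|\le C_Ln^{1/2}(1+n\,||\omega|-\omega_k|)^{-L}$. Hence
$$\sum_k|\psi_k|\le Cn^{1/2},\qquad \int|\psi_k|v\le Cn^{-1/2}v(\omega_k).$$
The upper bound in (S6) follows from $|\sum a_k\psi_k|^2\le\sum|\psi_k|\cdot\sum a_k^2|\psi_k|$. For the lower bound, orthonormality shows that $\sum a_k^2v(\omega_k)$ is the inner product of $\sum a_k\psi_k$ and $\sum a_kv(\omega_k)\psi_k$. Apply the Cauchy–Schwarz inequality with weights $v$ and $1/v$, and then the upper bound for $1/v$.

By (S6), the covariance of $(\psi_k^T\epsilon)_k$ lies between $C_1^{-1}D$ and $C_1D$, where $D=\operatorname{diag}\{s(\omega_k)\}$. Let $\Pi_j$ be the residual projection in group $j$, let $D_j$ be the corresponding block of $D$, and put
$$\zeta_j=(C_1\|D_j\|)^{-1/2}\,\Pi_j(\psi_k^T\epsilon)_{k\in G_j},\qquad S_j'=\frac{\Pi_jD_j\Pi_j}{C_1^2\|D_j\|}.$$
Then $S'\preceq\operatorname{cov}(\zeta)\preceq I$. Also $\operatorname{tr}S_j'\ge(d-p)/C_1^2\ge24\lambda^2$ if the constant in the theorem is large enough. The variable $\lambda\log b_j$ differs from $L_j$ by a constant. Lemma 2 therefore gives
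$$E(\epsilon\mid b)=0,\qquad E(\epsilon\epsilon^T\mid b)\preceq4\Sigma. \tag{S7}$$

*Step 2: fluctuation of the weights.* Put $s_j=E\hat s_j$ and $Q=\Phi*\sum_js_j^{-1}\mathbf 1_{I_j}$. The ratio $\hat s_j/s_j=|\zeta_j|^2/E|\zeta_j|^2$ is a Gaussian quadratic form with mean one and variance at most $\lambda^{-2}$.

Fix an integer $k$, and let $\lambda$ exceed a constant depending on $k$. Equivalence of moments for Gaussian quadratic forms, iteration of (S4), and the exponential tails of $\eta_j$ give, respectively,
$$\|\hat s_j/s_j-1\|_k\le C_k/\lambda,\qquad\|s_j/\hat s_j\|_k\le2,\qquad\|e^{\pm\eta_j/\lambda}-1\|_k\le C_k/\lambda .$$
By Hölder's inequality, $\|b_js_j-1\|_{60}\le C/\lambda$ and $\|(b_js_j)^{-1}\|_{60}\le C$.

At each frequency, $\hat Q/Q$ is a convex combination of the $b_js_j$ with deterministic coefficients. Minkowski's and Jensen's inequalities give $\|\hat Q/Q-1\|_{60}\le C/\lambda$ and $\|Q/\hat Q\|_{60}\le C$. Thus Lemma 1 applies with $\delta=C/\lambda$. Since $p\le\lambda^2$,
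$$E|\hat w-w_0|^2_{\Sigma_0}\le C\lambda^{-2}V_0,\qquad E|\hat V-V_0|\le C\lambda^{-1}V_0. \tag{S8}$$

*Step 3: bias of the weights.* Write $x\approx x'$ if $(1+B)^{-C}x'\le x\le(1+B)^Cx'$, and likewise for matrices. Let
$$v_\omega(\omega')=\big(1+n\,\big||\omega'|-|\omega|\big|/m\big)^K.$$
Suppose that $F\ge0$, $\int F=1$ and $\int Fv_\omega\le C$. Assumption 1(2) gives $\int Fs^{\pm1}\le(1+CB)s(\omega)^{\pm1}$. Since $\int Fs\cdot\int F/s\ge1$, it follows that $\int Fs^{\pm1}\approx s(\omega)^{\pm1}$.

By (S6) with $v=v_\omega$, this applies to $F=|q|^2$ when $\omega\in I_j$ and $q$ is a unit vector in the span of $\{\psi_k:k\in G_j\}$. The number $s_j$ is an average of values $q^T\Sigma q$ over such vectors. Hence $s_j\approx s(\omega)$ on $I_j$. By (S1), the same observation applies to $F=\Phi(\omega-\cdot)$. Therefore $Q\approx\Phi*(1/s)\approx1/s$ and $\Sigma_0\approx\Sigma$.

Thus $\vartheta^{-1}\Sigma\preceq\Sigma_0\preceq\vartheta\Sigma$ with $\vartheta=(1+B)^C$. This and (S2) imply
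$$\vartheta^{-1}V\le V_0\le\vartheta V,\qquad|w_0-w_\Sigma|_\Sigma\le\vartheta(\vartheta-1)V^{1/2}. \tag{S9}$$

*Step 4: conclusion.* The vector $\hat w$ is a function of $b$, and $\ell^T(\hat\beta-\beta)=\hat w^T\epsilon$. By (S7),
$$E\{(\hat w-w_\Sigma)^T\epsilon\}^2\le4E|\hat w-w_\Sigma|_\Sigma^2 ,$$
and the estimator is unbiased. The inequalities in (2.2) and (2.3) now follow from (S8) and (S9).

Finally, $b$ is unchanged when a vector in the column space of $X$ is added to $y$, and $X^T(\hat w-w_\Sigma)=0$. So $(\hat w-w_\Sigma)^T\epsilon$ is a function of the ordinary residuals and the $\eta_j$. These are independent of $w_\Sigma^T\epsilon$, which gives the equality in (2.2). $\square$

### S1.2 Two lemmas on spectra and lower bounds

Part (c) of the next lemma is a version of inequalities of Mastroianni and Totik (2000). We include a proof.

**Lemma 3.** *Let $\mu\in\mathcal M(\kappa)$ and $s(\omega)=(n/2)\,\mu((\omega-1/n,\omega+1/n))$. In (a)–(c), constants depend only on $\sup\kappa$.*

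*(a) For arcs $I\subset I'$ with $r=|I|/|I'|$,*
$$|\mu(I)/\mu(I')-r|\le C\kappa(|I'|),\qquad cr^C\le\mu(I)/\mu(I')\le Cr^c .$$

*(b) For all $\omega,\omega'$,*
$$\Big|\log\frac{s(\omega')}{s(\omega)}\Big|\le C\int_{1/n}^{6\max(1/n,|\omega-\omega'|)}\frac{\kappa(u)}u\,du .$$

*(c) Divide the circle into $n$ equal arcs $\Delta$, and put $\mathcal S(q)^2=\sum_\Delta\mu(\Delta)\sup_\Delta|q|^2$. For $q\in\mathbb C^n$,*
$$\mathcal S(q)^2\asymp\int|q|^2s\asymp\int|q|^2d\mu,\qquad\mathcal S(q')\le Cn\,\mathcal S(q).$$

*(d) If $|s(\omega')/s(\omega)-1|\le B_0(1+n|\omega-\omega'|/m)^K$ for all $\omega,\omega'$, then $\pm\{T(\mu)-T(s)\}\preceq C_KB_0T(s)$.*

*Proof.* (a) Each half of an arc carries a fraction of its mass that is bounded away from $0$ and $1$. Repeated bisection gives the second assertion and shows that $\mu$ has no atoms.

For the first assertion we may assume that $\kappa_0=\kappa(|I'|)\le1/2$. The mean density of a dyadic subarc of $I'$ of generation $l$ is within a factor $e^{l\kappa_0}$ of that of $I'$. Up to endpoints, $I$ is a disjoint union of dyadic subarcs, at most two from each generation. The error is therefore at most $\sum_l2^{1-l}(e^{l\kappa_0}-1)\le C\kappa_0$.

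(b) By (a), if $I\subset I'$ and $|I'|\le2|I|$, the logarithms of the two mean densities differ by at most $C\kappa(|I'|)$. Enlarge each of the arcs defining $s(\omega)$ and $s(\omega')$ by successive doublings, and one last partial step, to a common arc of length $|\omega-\omega'|+2/n$. Sum the bounds, using $\kappa(r)\log2\le\int_r^{2r}\kappa(u)\,du/u$.

(c) By (a), $s\asymp n\mu(\Delta)$ on $\Delta$, so both integrals are at most $C\mathcal S(q)^2$. Choose an even $\varphi\in C_c^\infty(-2,2)$ that equals one on $[-1,1]$, and let $W$ have Fourier coefficients $\varphi(k/n)$. Then $q=W*q$ and $q'=W'*q$. By (S1),
$$\sup_\Delta(|q|^2+n^{-2}|q'|^2)\le C_L\int|q(\omega)|^2\,n\{1+n\operatorname{dist}(\omega,\Delta)\}^{-L}.$$
Multiply by $\mu(\Delta)$ and sum. For large $L$, the polynomial growth in (a) gives
$$\mathcal S(q)^2+n^{-2}\mathcal S(q')^2\le C\int|q|^2s.$$
In particular, $\mathcal S(q^{(k)})\le(C_2n)^k\mathcal S(q)$ for all $k$.

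It remains to bound $\mathcal S(q)^2$ by a multiple of $\int|q|^2d\mu$. Split each $\Delta$ into $2k$ equal pieces. In the closure of every second piece, choose a point that minimizes $|q|$. Each piece has mass at least $c_k\mu(\Delta)$. Lagrange interpolation at these $k$ separated points, with its remainder term, gives
$$\mathcal S(q)\le C_k\Big(\int|q|^2d\mu\Big)^{1/2}+\frac{(2\pi/n)^k}{k!}\mathcal S(q^{(k)}).$$
Choose $k$ with $(2\pi C_2)^k/k!\le1/2$ and absorb the last term.

(d) The Fourier coefficients of $s$ are those of $\mu$ multiplied by $\sin(k/n)/(k/n)$. Let $W_1$ have coefficients $\varphi(k/n)(k/n)/\sin(k/n)$. Then $T(\mu)=T(W_1*s)$ and $\int W_1=1$. By (S1), $|W_1*s-s|\le C_KB_0s$. $\square$

All our lower bounds use the following two-point inequality, which is in the spirit of Brown and Low (1996).

**Lemma 4.** *Let $\Sigma_0$ be positive definite and $\Sigma_1=\Sigma_0^{1/2}(I+A)\Sigma_0^{1/2}$, where $A$ is symmetric with eigenvalues in $[-1/2,2]$. Put $g=\lambda_{\max}(A)-\lambda_{\min}(A)$. There is a one-column design for which the excess risks $r_0,r_1$ of any estimator under $\Sigma_0,\Sigma_1$, maximized over $\beta$, satisfy*
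$$r_1\ge c_0g^2\qquad\text{or}\qquad r_0\ge c_0g^2\exp(-\|A\|_F^2).$$
*Here $c_0>0$ is an absolute constant.*

*Proof.* After a linear transformation of the data, $\Sigma_0=I$ and $\Sigma_1=\operatorname{diag}(1+a_i)$ with $a_1-a_2=g$. Take $X=(1,1,0,\dots,0)^T/\sqrt2$. The GLS variances are $V_0=1$ and $V_1\le3$. The two GLS estimators differ by
$$Z=\frac{g}{2+a_1+a_2}\cdot\frac{y_1-y_2}{\sqrt2}.$$
Under $\Sigma_1$, this is centered normal with variance at least $g^2/12$.

We may assume that $r_0$ and $r_1$ are finite. By the Hunt–Stein theorem for translations (Kiefer, 1957), restricting to equivariant estimators does not change the minimax risk for a loss of the form $c_i(\tilde\beta-\beta)^2$. Taking $c_i^{-1}=(1+r_i)V_i$, we may thus assume that $\tilde\beta$ is equivariant, at an arbitrarily small cost in both $r_i$. Then $D_i=\tilde\beta-\hat\beta_{\Sigma_i}$ is invariant, so it is independent of $\hat\beta_{\Sigma_i}$ under $\Sigma_i$. Hence $r_i=E_iD_i^2/V_i$, and $|D_0-D_1|=|Z|$.

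Suppose that $r_1<c_0g^2$ with $c_0$ small. Under $P_1$, each of the events $\{|Z|\le g/12\}$ and $\{|D_1|>g/24\}$ has probability at most $1/4$. So $\Omega=\{|D_0|\ge g/24\}$ satisfies $P_1(\Omega)\ge1/2$. The data-processing inequality for Kullback–Leibler divergence gives
$$\tfrac12\log\frac1{P_0(\Omega)}-\log2\le\tfrac12\sum_i\{a_i-\log(1+a_i)\}\le\tfrac12\|A\|_F^2 .$$
Therefore $r_0\ge(g/24)^2\exp(-\|A\|_F^2)/4$. $\square$

### S1.3 The minimax price

**Proof of Theorem 2.** We have $h_n\to0$ and $1\le nh_n\kappa(h_n)^2\le C$. By concavity, $\kappa(u)/u$ is nonincreasing. Hence
$$\tfrac12(nh_n)^{-1/2}\le\tfrac12\kappa(h_n)\le e_n\le\kappa(h_n)\log(nh_n).$$
If $\kappa(0+)=0$, then $nh_n\to\infty$ and $e_n\to0$. Otherwise $nh_n\asymp e_n\asymp1$.

*Upper bound.* Take $s$ as in Lemma 3. By parts (b) and (c), Assumption 1(1) holds for every sufficiently large $K$, depending only on $\sup\kappa$.

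Suppose first that $\kappa(0+)=0$ and $m\asymp nh_n$. With $t=n|\omega-\omega'|/m$, Lemma 3(b) gives
$$\Big|\log\frac{s(\omega')}{s(\omega)}\Big|\le\min\{Ce_n(1+t),\ C+C_3\log(1+t)\},$$
where $C_3$ depends only on $\sup\kappa$. Fix $K\ge C_3+1$. The inequality $|e^u-1|\le|u|e^{|u|}$ and Lemma 3(d) give Assumption 1(2) with $B=O(e_n)$. Assumption 1(3) then holds with $d=m/2$ for large $n$.

Choose $\lambda^2\ge p_n$ to be a constant multiple of $nh_n$, and choose $m$ to be a sufficiently large multiple of $\lambda^2$, rounded up. Theorem 1 bounds the excess risk by $C\{(nh_n)^{-1}+e_n^2\}\le Ce_n^2$.

Suppose next that $\kappa(0+)>0$, so that $p_n$ is bounded. Assumption 1(2) holds with $B=Km^K$. By Lemma 3(a), $\sum_{k\in G_j}s(\omega_k)\asymp n\mu(I_j)$, and each term of this sum is at most $Cm^{-c}n\mu(I_j)$. So we may take $d=cm^c$. Choose a large constant $\lambda$, and then a large constant $m$. Theorem 1 gives a bounded excess risk.

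*Lower bound.* Define
$$\Psi(\omega)=\int_{1/n}^{h_n}\mathbf 1\{|\omega|\le u\}\frac{\kappa(u)}u\,du .$$
Consider two adjacent arcs of length $r$. The averages of $\mathbf 1\{|\omega|\le u\}$ over them differ by at most $\min(1,2u/r)$. They are equal unless $u$ lies in a certain interval of length at most $2r$. Since
$$\min(1,2u/r)\,\kappa(u)/u\le2\kappa(r)/r,$$
the averages of $\Psi$ differ by at most $4\kappa(r)$. Fix $0<c_1\le1/4$ with $c_1\sup_n e_n\le2$. Then the densities $1$ and $1+c_1\Psi$ both belong to $\mathcal M(\kappa)$.

Apply Lemma 4 with $\Sigma_0=I$ and $A=c_1T(\Psi)$. By Minkowski's inequality,
$$\|A\|_F^2\le n\int\Psi^2\le Cnh_n\kappa(h_n)^2\le C .$$
The Fejér kernel $n^{-1}|\sum_{t=1}^ne^{it\omega}|^2$ has mass at least $1/4$ on $\{|\omega|\le1/n\}$, where $\Psi=e_n$. Thus $\lambda_{\max}(A)\ge c_1e_n/4$. On the other hand, $\lambda_{\min}(A)\le n^{-1}\operatorname{tr}A\le c_1e_nh_n$. So $g\ge ce_n$ for large $n$, and the price is at least $ce_n^2$. $\square$

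### S1.4 The characterization

**Proof of Theorem 3(i).** Let $\mu\in\mathcal M(\kappa)$ with $\kappa(0+)=0$. The average of $\kappa$ over $[1/n,r]$ with respect to $du/u$ is nondecreasing in $r$, and it tends to zero for $r=6\pi$. Lemma 3(b) therefore gives a sequence $\alpha_n\to0$ such that
$$\Big|\log\frac{s(\omega')}{s(\omega)}\Big|\le\alpha_n\log\{6(1+n|\omega-\omega'|)\}. \tag{S10}$$
Fix $m$. By (S10) and Lemma 3(d), Assumption 1 holds for $T(\mu)$ and all large $n$, with $K=2$, $B=o(1)$ and $d=m/2$.

Now let $|I|\le M/n$. On $I$, the distribution function of $\mu-\mu^I$ vanishes at both endpoints. By Lemma 3(a), it is bounded by $C\kappa(M/n)\mu(I)$. The same holds on $-I$. Integration by parts and Lemma 3(c) give
$$\Big|\int|q|^2d(\mu-\mu^I)\Big|\le C_M\,\kappa(M/n)\,n^{-1}\mathcal S(q)\mathcal S(q')=o(1)\int|q|^2d\mu ,$$
uniformly in $I$ and $q$. Hence Assumption 1 holds with the same $s$, $K$ and $d$, and with $B=o(1)$, uniformly over $\mathcal N_{M/n}(\mu)$.

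Let $C$ be the constant of Theorem 1 for $K=2$. It suffices to take $\lambda^2\ge\max(4,p,C,C/\gamma)$ and $m\ge2C\lambda^2$. $\square$

**Proof of Theorem 3(ii).** We first show that flatness fails inside $[0,\pi]$. Suppose that mass ratios tended to one for adjacent intervals in $[0,\pi]$. The proof of Lemma 3(a) uses only subarcs of $I'$, so it would apply to $[0,2r]$ and $[\pi-2r,\pi]$ with error $o(1)$ as $r\to0$. By evenness, the ratios would also tend to one for pairs of arcs whose union contains $0$ or $\pi$. Then $\mu$ would be locally flat.

There are therefore $\delta>0$ and arbitrarily short intervals $I\subset[0,\pi]$ having a half $I'$ with $\mu(I')\ge(1/2+\delta)\mu(I)$. Put
$$n=\lfloor M/|I|\rfloor,\qquad\sigma=\mu-\mu^I,\qquad A_0=T(\mu)^{-1/2}T(\sigma)T(\mu)^{-1/2}.$$

We bound $\|A_0\|$ from below. Let $F=\Phi*\mathbf 1_{I'}$. By (S1), $|F-\mathbf 1_{I'}|\le C_L\{1+n\operatorname{dist}(\omega,\partial I')\}^{-L}$. By Lemma 3(a), an arc of length $2/n$ centered at an endpoint of $I'$ has mass at most $CM^{-c}\mu(I)$, and the masses of its dilates grow at most polynomially. Hence
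$$\int|F-\mathbf 1_{I'}|\,d(\mu+\mu^I)\le CM^{-c}\mu(I).$$
Since $\sigma(I')\ge\delta\mu(I)$, we can fix $M$ so large that
$$\int F\,d\sigma\ge\delta\mu(I)/2,\qquad\int F\,d\mu\le2\mu(I).$$
The function $F$ is a positive mixture of functions $|q|^2$ with $q\in\mathbb C^n$. It follows that $\|A_0\|\ge\delta/4$.

Next we bound $\|A_0\|_F$ from above. By Lemma 3(c), $|q(\omega)|^2\le C\mu(\Delta)^{-1}\int|q|^2d\mu$ for $\omega\in\Delta$. Every $\Delta$ that meets $I\cup(-I)$ has mass at least $c_M\mu(I)$, and $|\sigma|$ has total mass at most $4\mu(I)$. Therefore
$$\|A_0\|_F\le\operatorname{tr}\{T(\mu)^{-1}T(|\sigma|)\}=\int\sup_{q\ne0}\frac{|q(\omega)|^2}{\int|q|^2d\mu}\,d|\sigma|(\omega)\le C_M,$$
where we take $C_M\ge1$. In particular, some eigenvalue of $A_0$ has absolute value at most $C_Mn^{-1/2}$.

Let $t=1/(2C_M)$. The measures $\mu$ and $\mu-t\sigma$ belong to $\mathcal N_{M/n}(\mu)$. Lemma 4 applies with $A=-tA_0$, $\|A\|_F\le1/2$ and $g\ge t\delta/8$ once $I$ is short enough. This gives a positive lower bound along a sequence $n\to\infty$. $\square$

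The next two proofs use the space VMO of functions whose mean oscillation over arcs tends to zero uniformly with the length of the arc. It is the closure of the trigonometric polynomials in BMO (Sarason, 1975). For real $v\in\mathrm{VMO}$, the John–Nirenberg inequality has three standard consequences:

- The function $e^{v}$ lies in every $L^k$ with $k<\infty$.
- The map $v\mapsto e^v\in L^1$ is continuous for the norm $\|v\|_{L^1}+\|v\|_{\mathrm{BMO}}$.
- If $v_I$ is the mean of $v$ over $I$, then, uniformly as $|I|\to0$,
$$|I|^{-1}\int_I|e^{v-v_I}-1|\,d\omega\to0. \tag{S11}$$

In particular, $e^v\,d\omega$ is locally flat when $v$ is even.

**Proof of Theorem 3(iii).** Suppose that such a sequence exists. Let $\mathcal V$ be the Banach space of real even VMO functions, and let $r_n(v)$ be the excess risk at the density $e^v$. By Fatou's lemma, $r_n$ is lower semicontinuous on $\mathcal V$. The closed sets
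$$\{v:\ r_n(v)\le c_0/32\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,$$
cover $\mathcal V$. By Baire's theorem, one of them contains a ball. We may center this ball at a trigonometric polynomial $v_0$.

Put $\chi_n(\omega)=\min\{1,(1-\delta\log(n|\omega|))_+\}$. This function is continuous, equals one on $\{|\omega|\le1/n\}$, and is supported on an arc of length $O(1/n)$. Its BMO norm is at most $C\delta$, because $\log|\omega|\in\mathrm{BMO}$. For a small fixed $\delta$, the function $v_0+\chi_n$ thus lies in the ball for all large $n$.

Apply Lemma 4 to $T(e^{v_0})$ and $T(e^{v_0+\chi_n})$. Here
$$0\preceq A\preceq(e-1)I,\qquad\|A\|_F^2\le Cn\int\chi_n^2=O(1).$$
In particular $\lambda_{\min}(A)\to0$. The Fejér kernel and the continuity of $v_0$ give $\liminf\lambda_{\max}(A)\ge(e-1)/4$. So $g\ge1/4$ for large $n$. The first alternative of Lemma 4 is excluded because $r_n(v_0+\chi_n)\le c_0/32$. The second contradicts $r_n(v_0)\to0$. $\square$

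**Proof of Corollary 1.** A strongly mixing stationary Gaussian sequence is completely regular (Kolmogorov and Rozanov, 1960). By the Helson–Sarason theorem (Helson and Sarason, 1967; Sarason, 1972, 1975), it has a spectral density
$$s_0=|P|^2e^v,$$
where $v\in\mathrm{VMO}$ and $P$ is a polynomial with all its zeros on the unit circle.

Every arc contains a subarc of comparable length on which $|P|$ is comparable to its maximum over the tripled arc. Since $e^v$ is doubling, so is $s_0$. If $P$ is constant, then $s_0$ is locally flat and $1/s_0$ is integrable.

Suppose instead that $P$ has a zero of order $k\ge1$ at frequency $\omega_0$. By (S11), the ratio of the masses of $[\omega_0+r,\omega_0+2r)$ and $[\omega_0,\omega_0+r)$ tends to $2^{2k+1}-1$. So local flatness fails. Moreover,
$$\infty=\Big(\int|P|^{-1}\Big)^2\le\int s_0^{-1}\cdot\int e^v,$$
so $1/s_0$ is not integrable. $\square$

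### S1.5 The nonlinear model

**Proof of Theorem 4.** By (S10), $\max s/\min s=n^{o(1)}$, while $\int s$ does not depend on $n$. Lemma 3(c) then shows that $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are $n^{o(1)}$.

Put $D(\theta)=H\{f(\theta)-f(\theta_0)\}$. Let $Z$ be the maximum of $|\epsilon^TD(\theta)|/|D(\theta)|$ over grid points with $D(\theta)\ne0$. A union bound gives $Z=O_p\{(\|\Sigma\|\log n)^{1/2}\}$. Compare the minimizer $\tilde\theta$ with a grid point $\theta^\circ$ nearest to $\theta_0$. This gives
$$|D(\tilde\theta)|\le|D(\theta^\circ)|+2Z\le Cn^{1/6}+2Z .$$
Thus $|\tilde\theta-\theta_0|\le Cn^{-1/3}$ with probability tending to one. On this event and for large $n$, we have $\hat A=A$, and $\theta'$ belongs to a deterministic set of bounded cardinality. As in Le Cam's discretization argument, it suffices to prove that
$$\mathbf V_n^{-1/2}\Big[\hat\theta_A-\theta_{0A}-\{(X_0^T\Sigma^{-1}X_0)^{-1}X_0^T\Sigma^{-1}\epsilon\}_A\Big]\overset p\longrightarrow0, \tag{S12}$$
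together with the assertion about $\hat{\mathbf V}_n$, for each deterministic sequence $\theta'=\theta_0+O(n^{-1/3})$ supported on $A$.

Let $X'=(\dot F_A(\theta'),\mathbf 1)$ and $\beta'=(\theta_{0A}-\theta'_A,\beta_0)$. Taylor's formula gives
$$y-f(\theta')=X'\beta'+r+\epsilon,\qquad|r|=O(n^{-1/6}).$$
Since $|\Sigma^{-1/2}r|\to0$, this response is within $o(1)$ in total variation of the exact linear model with design $X'$.

Assumption 2(2), differentiated at $\theta_0$, and the boundedness of $\dot F$ show that all singular values of $X_0$ have order $n^{1/2}$. Also $\|X'-X_0\|=O(n^{1/6})$, so the same holds for $X'$.

In the exact linear model, Theorem 1 applies with $B\to0$ and $\lambda\to\infty$. The standardized difference between (2.1) and GLS therefore tends to zero in probability. By (2.3) and polarization, the standardized estimated covariance matrix tends to $I$. Both statements transfer to the actual response through the total variation bound.

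It remains to pass from GLS with design $X'$ to GLS with design $X_0$. The standardized contribution of $r$ is at most $|\Sigma^{-1/2}r|=o(1)$. The two GLS maps differ by at most $n^{-5/6+o(1)}$ in operator norm, while the eigenvalues of $\mathbf V_n$ are $n^{-1+o(1)}$. The resulting standardized changes in the estimator and in its covariance are therefore of order at most $n^{-1/3+o(1)}$. This proves (S12) and the consistency of $\hat{\mathbf V}_n$. The GLS term in (S12) is exactly $N(0,\mathbf V_n)$, which completes the proof. $\square$
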